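\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}

\title{A Short Proof of the Generalization Bounds for\\ Sparsity-Constrained M-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical risk minimization under an $\ell_0$ constraint ($\ell_0$-ERM) is a basic estimator in high-dimensional statistics. Yuan and Li showed that, under a strong-signal condition, its generalization gap admits bounds free of the dimension and the sparsity level. Their proof passes through a ridge-regularized estimator and the near-optimal stability theorem of Feldman and Vondr\'ak.

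We give a short, self-contained proof that uses neither. A one-line exact penalty formula defines a function that is uniformly stable on all samples and equals the loss of $\ell_0$-ERM on the good ones. A single exchange of two data points then yields both the expectation bound and the tail bound. The only imported concentration result is Hoeffding's lemma, and the rate improves from $\log(n)/\sqrt n$ to $1/\sqrt n$. We also derive the white-box theorem of the same paper in a few lines, and identify two places where its printed constants need care.
\end{abstract}

\section{Introduction}

Let $\ell(w;\xi)$ be a convex loss, with parameter $w\in\W\subseteq\mathbb R^p$ and data point $\xi\in\X$. Given an i.i.d.\ sample $S=(\xi_1,\dots,\xi_n)$, write
\[
F(w)=\E_\xi[\ell(w;\xi)],\qquad F_S(w)=\frac1n\sum_{i=1}^n\ell(w;\xi_i),\qquad
w_{S,k}\in\argmin_{w\in\W,\ \|w\|_0\le k}F_S(w).
\]
The estimator $w_{S,k}$ is called $\ell_0$-ERM. Its \emph{generalization gap} is $\Delta_{S,k}=F(w_{S,k})-F_S(w_{S,k})$. Its \emph{excess risk} is $F(w_{S,k})-F(\bar w)$, where $\bar w$ minimizes $F$ under the same constraints.

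Our subject is the main black-box theorem of Yuan and Li~\cite[Theorem 3]{YL20}. Suppose that the loss is $G$-Lipschitz with values in $[0,M]$, and that $F_S$ is $\mu$-strongly convex in $2k$-sparse directions with probability at least $1-\delta_n'$. Suppose also that the smallest nonzero magnitude $\tilde w_{\min}$ of some vector $\tilde w$ with $k$ nonzero entries satisfies
\begin{equation}\label{eq:YLsignal}
\tilde w_{\min}>\frac{2\sqrt{2k}\,\|\nabla F(\tilde w)\|_\infty}{\mu}+\frac{2G}{\mu}\sqrt{\frac{k\log(2p/\delta)}{n}}.
\end{equation}
The theorem asserts that
\begin{equation}\label{eq:YLa}
\E[F(w_{S,k})-F(\bar w)]\le|\E\Delta_{S,k}|\le\frac{4G^2}{\mu n}+2M(\delta+2\delta_n'),
\end{equation}
and that, with probability at least $1-\delta-\delta_n'$, the gap and the excess risk are at most
\begin{equation}\label{eq:YLb}
\mathcal O\left(\frac{G^{3/2}M^{1/4}}{\mu^{3/4}}\sqrt{\frac{\log(n)\log(n/\delta)}{n}}+M\sqrt{\frac{\log(1/\delta)}{n}}\right).
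\end{equation}
Its white-box companion~\cite[Theorem 1]{YL20} gives an excess risk of order $k\log(p)/n$ when the true model is sparse.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
Step & Yuan and Li~\cite{YL20} & This paper\\
\hline
Samples without strong convexity & ridge estimator, bias bound, tuning & formula~\eqref{eq:extension}\\
Tail bound & cited from~\cite{FV19} & one exchange (Lemma~\ref{lem:swap})\\
Expectation bound & a second stability argument & the same exchange\\
\hline
High probability rate & $\log(n)/\sqrt n$ & $1/\sqrt n$\\
\hline
\end{tabular}
\caption{The two proofs of the black-box theorem. Both begin by recovering the support.}
\label{tab:compare}
\end{table}

\medskip
\textbf{Our results:} We prove both theorems from first principles.
\begin{itemize}
\item \emph{Black-box results.} Theorem~\ref{thm:black} gives bounds stronger than~\eqref{eq:YLa} and~\eqref{eq:YLb}. Its signal condition is weaker than~\eqref{eq:YLsignal} for every $k\ge2$. Table~\ref{tab:compare} shows where the proof becomes simpler.
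\item \emph{White-box results.} Theorem~\ref{thm:white} obtains all the white-box bounds from one pointwise inequality. This part shortens the standard argument and needs no new idea.
\item \emph{Two printed constants.} The last term of~\eqref{eq:YLsignal} comes from a use of Hoeffding's inequality that omits a factor $2$. With the factor restored, Theorem~\ref{thm:black} implies the whole black-box theorem for every $k$. With the printed constant we still prove all of it, except~\eqref{eq:YLa} when $k=1$ and $p\delta<2$. There we get a weaker bound, and the recovery lemma used in~\cite{YL20} is false (Remark~\ref{rem:k1}). Also, the white-box expectation bound needs a term that is present in the proof in~\cite{YL20} but absorbed into the $\mathcal O(\cdot)$ of the statement (Remark~\ref{rem:white}).
\end{itemize}

\textbf{Paper organization:} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:erm} states the theorems and explains the argument, Section~\ref{sec:iht} gives a consequence for iterative hard thresholding, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

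\section{Related Work}\label{sec:related}

\textbf{Generalization of sparse M-estimators.} Comparing the empirical risk of an estimator with that of a fixed sparse vector is the classical ``basic inequality''; see, for example,~\cite{RWY11}. We follow~\cite{YL20} in using it for the white-box bounds and for reducing the black-box problem to one support. The sequel~\cite{YL22} studies iterative hard thresholding. It keeps the ridge estimator and replaces~\cite{FV19} by the moment inequality of~\cite{BKZ20}. The same authors later treated inexact $\ell_0$-ERM through $L_q$-stability~\cite{YL23}.

\textbf{Uniform stability.} Exchanging a training point with a test point is the usual way to bound the expected gap~\cite{BE02}. For a $\gamma$-stable function with values in $[0,1]$, Feldman and Vondr\'ak~\cite{FV18} proved a tail bound of order $\sqrt{(\gamma+1/n)\log(1/\delta)}$, using many independent samples and the exponential mechanism. Lemma~\ref{lem:swap} is their inequality. Our proof keeps their exponential weights but works with a single sample, through a differential inequality in the manner of Chatterjee~\cite{Cha07}. Bounds linear in $\gamma$ were obtained by multiscale arguments in~\cite{FV19,BKZ20}. Nguyen-Cung and Nguyen~\cite{NN26a,NN26b} recently removed the remaining $\log n$, with applications to ERM under empirical quadratic growth. These sharper inequalities take considerably more work, and the present theorem needs none of them.

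\textbf{Extension and exact penalization.} Stability outside an exceptional event was studied by Kutin and Niyogi~\cite{KN02}. Combes~\cite{Com15} proves concentration by extending a function from a good set, in the spirit of McShane~\cite{McS34}. We use that strategy with an explicit extension, built from exact penalization~\cite{Cla83} and the global slope~\cite{AGS08}. We are not aware of an earlier use of this formula in stability analysis. Lemma~\ref{lem:vector} is a version of the dimension-free Hoeffding inequalities of~\cite{KS91,Pin94}, proved by Pinelis's hyperbolic cosine method.

\section{Generalization Bounds for $\ell_0$-ERM}\label{sec:erm}

Throughout, $\W$ is closed and convex, $\|\cdot\|$ is the Euclidean norm, and $1\le k\le p$. The loss is convex and differentiable in $w$, measurable in $\xi$, and satisfies $0\le\ell\le M$. All conditions are imposed on $\W$, since a bounded function cannot be strongly convex along a whole line. Minimizers are chosen measurably. Logarithms inside $\mathcal O(\cdot)$ are understood to be at least $1$.

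\begin{definition}[Restricted Strong Convexity]
Fix $\mu>0$ (denoted $\mu_{2k}$ in~\cite{YL20}). Let $\Ev$ be the event that
\begin{equation}\label{eq:rsc}
F_S(w)\ge F_S(v)+\langle\nabla F_S(v),w-v\rangle+\frac\mu2\|w-v\|^2
\end{equation}
for all $w,v\in\W$ with $\|w-v\|_0\le2k$.
\end{definition}
We always assume that $\Prob(\Ev)\ge1-\delta_n'>0$.

\subsection{White-box analysis}

\begin{assumption}[Sparse true model]\label{ass:white}
The $k$-sparse vector $\bar w\in\W$ satisfies $\E\nabla\ell(\bar w;\xi)=0$ and $\E e^{\lambda\nabla_j\ell(\bar w;\xi)}\le e^{\lambda^2\sigma^2/2}$ for all $j$ and all real $\lambda$. The loss is $L$-smooth:
\[
\ell(w;\xi)\le\ell(v;\xi)+\langle\nabla\ell(v;\xi),w-v\rangle+\frac L2\|w-v\|^2.
\]
\end{assumption}

\begin{theorem}\label{thm:white}
Let Assumption~\ref{ass:white} hold and let $\delta\in(0,1)$. With probability at least $1-\delta-\delta_n'$,
\[
F(w_{S,k})-F(\bar w)\le\frac{8Lk\sigma^2\log(4p/\delta)}{\mu^2n},\qquad
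\Delta_{S,k}\le\frac{8Lk\sigma^2\log(4p/\delta)}{\mu^2n}+M\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
If $\|w\|\le R$ on $\W$, then also
\[
\E[F(w_{S,k})-F(\bar w)]\le\E\Delta_{S,k}\le\frac{8Lk\sigma^2\log(2ep)}{\mu^2n}+4LR^2\delta_n'.
\]
\end{theorem}
The proof is in Appendix~\ref{app:white}.

\begin{remark}\label{rem:white}
The high probability bounds are those of~\cite[Theorem 1]{YL20}. For the expectation, that theorem assumes $\delta_n'\le\min\{1/2,\delta_n/(4R^2)\}$, where $\delta_n=\sigma^2(72+16\log p)/n$. Our bound is then at most $(Lk/(2\mu^2)+L)\delta_n$, while the proof in~\cite{YL20} ends with $(25Lk/\mu^2+3L/2)\delta_n$. Both have the stated order $Lk\sigma^2\log(p)/(\mu^2n)$ when $\mu^2=\mathcal O(k)$.

The second term cannot be dropped uniformly in $\mu$. Take $n=k=1$, $\W=[-1,1]\times\{0\}$ and $\ell=\frac c2bw_1^2+sw_1+1$, with $b\in\{0,1\}$ and $s\in\{\pm1\}$ independent and uniform. The hypotheses hold with $L=\mu=c$, $\sigma=R=1$ and $\delta_n'=1/2$. The expected excess risk is at least $c/8$, whereas $L/\mu^2=1/c$.
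\end{remark}

\subsection{Black-box analysis: stability by exact penalization}

\begin{assumption}[Lipschitz loss]\label{ass:black}
For all $w\in\W$ and $\xi\in\X$, we have $\|\nabla\ell(w;\xi)\|\le G$.
\end{assumption}

\begin{definition}[Uniform Stability]
A function $f:\X^n\times\X\to\mathbb R$ is $\gamma$-stable if $|f(S,\xi)-f(S',\xi)|\le\gamma$ for every $\xi$ and all samples $S,S'$ that differ in one entry.
\end{definition}

For an index set $J$, let $\W_J=\{w\in\W:\supp(w)\subseteq J\}$, and let $w_{S\mid J}$ minimize $F_S$ over $\W_J$. We consider only those $J$ for which $\W_J$ is nonempty.

\medskip
\textbf{Challenge.} Even for fixed $J$, the loss $\ell(w_{S\mid J};\xi)$ need not be stable, because~\eqref{eq:rsc} can fail. A ridge penalty restores stability but moves the minimizer. Balancing the two effects in~\cite{YL20} leaves $\gamma$ of order roughly $n^{-1/2}$, and this is why a tail bound linear in $\gamma$ is needed there.

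\medskip
\textbf{Our idea.} The stable function does not have to be the loss of any estimator. With $x_+=\max\{x,0\}$ and $\sup\emptyset=0$, define
\begin{equation}\label{eq:extension}
\begin{aligned}
f_J(S,\xi)&=\min\Big\{M,\ \inf_{w\in\W_J}\Big[\ell(w;\xi)+\frac{2G}{\mu}\rho_S(w)\Big]\Big\},\\
\text{where}\quad \rho_S(w)&=\sup_{v\in\W_J\setminus\{w\}}\frac{(F_S(w)-F_S(v))_+}{\|w-v\|}.
\end{aligned}
\end{equation}
Replacing one data point changes the slope $\rho_S$ by at most $2G/n$, so $f_J$ is $4G^2/(\mu n)$-stable on \emph{all} samples. On $\Ev$ the penalty is exact: the infimum is attained at $w_{S\mid J}$. Thus there is no bias, $\gamma$ stays of order $1/n$, and an elementary tail bound suffices.

\medskip
\textbf{Main results.} Put $B=6G\sqrt{M/\mu}+3M$.

\begin{theorem}\label{thm:black}
Let Assumption~\ref{ass:black} hold and let $\delta\in(0,1)$. Suppose that some $\tilde w\in\W$ with $\|\tilde w\|_0=k$ satisfies
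\begin{equation}\label{eq:signal}
\tilde w_{\min}>\frac{2\sqrt{2k}\,\|\nabla F(\tilde w)\|_\infty}{\mu}+\frac{2G}{\mu}\sqrt{\frac{2\log(4/\delta)}{n}}.
\end{equation}
\begin{itemize}
\item[(a)] In expectation,
\[
\E[F(w_{S,k})-F(\bar w)]\le|\E\Delta_{S,k}|\le\frac{4G^2}{\mu n}+M(\delta+2\delta_n').
\]
\item[(b)] With probability at least $1-\delta-\delta_n'$,
\[
\max\big\{\Delta_{S,k},\ F(w_{S,k})-F(\bar w)\big\}\le B\sqrt{\frac{\log(4/\delta)}{n}}.
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof sketch]
Outside an event of probability at most $\delta/2+\delta_n'$, the event $\Ev$ holds and $w_{S,k}$ has support $J=\supp(\tilde w)$. Its loss then equals $f_J$, whose gap is controlled by Lemma~\ref{lem:swap}. The full proof is in Appendix~\ref{app:black}.
\end{proof}

\begin{remark}
For $k\ge2$ we have $k\log(2p/\delta)\ge2\log(4/\delta)$, so~\eqref{eq:YLsignal} implies~\eqref{eq:signal}. Part (a) implies~\eqref{eq:YLa}. Part (b) implies~\eqref{eq:YLb}, including its dependence on $G$, $M$ and $\mu$, because
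\[
G\sqrt{M/\mu}=\Big(\frac{G^{3/2}M^{1/4}}{\mu^{3/4}}\Big)^{2/3}M^{1/3}\le\frac{G^{3/2}M^{1/4}}{\mu^{3/4}}+M.
\]
We read ``$k$-sparse'' for $\tilde w$ as having exactly $k$ nonzero entries, as does the proof of~\cite[Lemma 10]{YL20}.
\end{remark}

\begin{remark}[The case $k=1$]\label{rem:k1}
The proof of~\cite[Lemma 10]{YL20} uses Hoeffding's constant for an interval of length $G$, although a gradient coordinate ranges over $[-G,G]$. Correcting this doubles the last term of~\eqref{eq:YLsignal}, which then implies~\eqref{eq:signal} for every $k\ge1$.

For $k=1$ and the printed constant, Appendix~\ref{app:k1} still proves~\eqref{eq:YLb}. It proves~\eqref{eq:YLa} with $\delta$ replaced by $\sqrt{2\delta/p}$, which is enough when $p\delta\ge2$. We do not prove the printed~\eqref{eq:YLa} when $k=1$ and $p\delta<2$. Neither does the argument of~\cite{YL20}: the same appendix gives a counterexample to its recovery lemma in that range.
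\end{remark}

\section{Generalization Bounds for Iterative Hard Thresholding}\label{sec:iht}

Without a signal condition, a union bound handles every rule for selecting the support. In particular, it covers iterative hard thresholding followed by refitting on the final support, the procedure studied in~\cite{YL20,YL22}.

\begin{corollary}\label{cor:union}
Let Assumption~\ref{ass:black} hold and let $\delta\in(0,1)$. With probability at least $1-\delta-\delta_n'$,
\[
\max_{|J|=k}\big[F(w_{S\mid J})-F_S(w_{S\mid J})\big]\le B\sqrt{\frac{\log\binom pk+\log(4/\delta)}{n}},
\]
and the same quantity bounds the gap and the excess risk of $w_{S,k}$.
\end{corollary}
The proof is at the end of Appendix~\ref{app:black}.

\section{Conclusions}\label{sec:conclusion}

The black-box bounds for $\ell_0$-ERM need neither regularization nor a sharp stability theorem. Once the loss is extended from the good samples with stability of order $1/n$, one exchange identity gives both parts of the theorem. The extension rests on Lipschitz continuity and quadratic growth at the empirical minimizer, so it may also be useful for other estimators whose curvature holds only with high probability.

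\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Auxiliary lemmas}\label{app:aux}

We use Hoeffding's lemma~\cite{Hoe63}: if $Y\in[a,b]$, then $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2(b-a)^2/8}$ for all real $\lambda$. We also use Markov's inequality in Chernoff's form: if $\E e^{\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda\ge0$, then $\Prob(Y>\sqrt{2vt})\le e^{-t}$. Together they give, for a fixed $w$ and either choice of sign,
\begin{equation}\label{eq:hoeffding}
\Prob\Big(\pm\big(F_S(w)-F(w)\big)>M\sqrt{t/(2n)}\Big)\le e^{-t}.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:auxproofs}.

\begin{lemma}\label{lem:swap}
Let $f:\X^n\times\X\to[0,M]$ be measurable, $\gamma$-stable and symmetric in the entries of $S$. Put $\Gamma(S)=\E_\xi f(S,\xi)-\frac1n\sum_if(S,\xi_i)$. Then $|\E\Gamma|\le\gamma$, and for $t\ge1$,
\[
\Prob\Big(\Gamma>3\sqrt{\gamma Mt}+M\sqrt{2t/n}\Big)\le e^{-t}.
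\]
\end{lemma}

\begin{lemma}\label{lem:vector}
Let $X_1,\dots,X_n$ be i.i.d.\ random vectors with mean $m$ and $\|X_i\|\le G$. For $t>0$,
\[
\Prob\Big(\Big\|\frac1n\sum_iX_i-m\Big\|>G\sqrt{2t/n}\Big)\le2e^{-t}.
\]
\end{lemma}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:white}}\label{app:white}

\begin{proof}
We may assume that there are at least two feasible points, which forces $\mu\le L$. Put
\[
h=w_{S,k}-\bar w,\qquad g=\nabla F_S(\bar w),\qquad A=F_S(\bar w)-F_S(w_{S,k})\ge0,\qquad Q=A+\frac L2\|h\|^2.
\]
Smoothness and $\E\nabla\ell(\bar w;\xi)=0$ give
\begin{equation}\label{eq:Q}
F(w_{S,k})-F(\bar w)\le Q,\qquad\Delta_{S,k}\le Q+F(\bar w)-F_S(\bar w).
\end{equation}
Since $h$ is $2k$-sparse, on $\Ev$ inequality~\eqref{eq:rsc} yields
\[
A+\frac\mu2\|h\|^2\le\sqrt{2k}\,\|g\|_\infty\|h\|\le\frac{2k}{\mu}\|g\|_\infty^2+\frac\mu4\|h\|^2,
\]
and therefore
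\begin{equation}\label{eq:Qbound}
Q\le\frac{2L}{\mu}\Big(A+\frac\mu4\|h\|^2\Big)\le\frac{4Lk}{\mu^2}\|g\|_\infty^2.
\end{equation}
Chernoff's bound for the $2p$ variables $\pm g_j$ gives, for $t\ge0$,
\begin{equation}\label{eq:gtail}
\Prob\Big(\|g\|_\infty^2>\frac{2\sigma^2}{n}\big(\log(2p)+t\big)\Big)\le e^{-t}.
\end{equation}
Taking $t=\log(2/\delta)$ in~\eqref{eq:gtail} and~\eqref{eq:hoeffding} proves both high probability bounds.

Outside $\Ev$, convexity still gives $A\le\sqrt{2k}\|g\|_\infty\|h\|\le\frac kL\|g\|_\infty^2+\frac L2\|h\|^2$. As $\|h\|\le2R$, every sample satisfies
\[
Q\le\frac{4Lk}{\mu^2}\|g\|_\infty^2+4LR^2\,\mathbf 1_{\Ev^c}.
\]
Integrating~\eqref{eq:gtail} gives $\E\|g\|_\infty^2\le2\sigma^2\log(2ep)/n$. Finally, $\E F_S(\bar w)=F(\bar w)$, so $\E\Delta_{S,k}\le\E Q$ by~\eqref{eq:Q}, and the expected excess risk equals $\E\Delta_{S,k}-\E A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:black}}\label{app:black}

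We first verify the two properties of~\eqref{eq:extension}. Set $\gamma=4G^2/(\mu n)$.

\begin{lemma}\label{lem:extension}
Let Assumption~\ref{ass:black} hold and let $|J|=k$. Then $f_J$ is $\gamma$-stable, and $f_J(S,\cdot)=\ell(w_{S\mid J};\cdot)$ for every $S\in\Ev$.
\end{lemma}
\begin{proof}
If $S$ and $S'$ differ in one entry, then $F_S-F_{S'}$ is $(2G/n)$-Lipschitz. Hence $|\rho_S-\rho_{S'}|\le2G/n$ everywhere, and $f_J$ changes by at most $(2G/\mu)(2G/n)=\gamma$.

Now let $S\in\Ev$ and $u=w_{S\mid J}$. For $w\in\W_J$, optimality gives $\langle\nabla F_S(u),w-u\rangle\ge0$, so $F_S(w)-F_S(u)\ge\frac\mu2\|w-u\|^2$ by~\eqref{eq:rsc}. Thus $\rho_S(w)\ge\frac\mu2\|w-u\|$, and
\[
\ell(w;\xi)+\frac{2G}{\mu}\rho_S(w)\ge\ell(w;\xi)+G\|w-u\|\ge\ell(u;\xi).
\]
Equality holds at $w=u$, since $\rho_S(u)=0$. Truncation at $M$ does not change this value.
\end{proof}

The function $f_J$ is symmetric in the sample, takes values in $[0,M]$, and is measurable.\footnote{By~\eqref{eq:rsc} for any one $S\in\Ev$, the closed set $\W_J$ has diameter at most $2G/\mu$, so it is compact. For a dense sequence $(v_i)$ in $\W_J$, the slope $\rho_S(w)$ is the increasing limit of $\max_{i\le N}(F_S(w)-F_S(v_i))_+/(\|w-v_i\|+1/N)$. These functions are continuous in $w$ and measurable in $S$, and minimization over a compact set commutes with increasing limits of continuous functions.} So Lemma~\ref{lem:swap} applies to it. We denote its gap by $\Gamma_J$.

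\begin{proof}[Proof of Theorem~\ref{thm:black}]
Put $J=\supp(\tilde w)$, $t=\log(4/\delta)$ and $z=\nabla F_S(\tilde w)-\nabla F(\tilde w)$. By Lemma~\ref{lem:vector}, the event
\[
\mathcal A=\Ev\cap\big\{\|z\|\le G\sqrt{2t/n}\big\}
\]
has probability at least $1-\delta/2-\delta_n'$. The vector $h=w_{S,k}-\tilde w$ is $2k$-sparse, and $F_S(w_{S,k})\le F_S(\tilde w)$. On $\mathcal A$, inequality~\eqref{eq:rsc} therefore gives
\[
\frac\mu2\|h\|^2\le-\langle\nabla F_S(\tilde w),h\rangle\le\big(\sqrt{2k}\,\|\nabla F(\tilde w)\|_\infty+\|z\|\big)\|h\|.
\]
By~\eqref{eq:signal}, $\|h\|<\tilde w_{\min}$. So $w_{S,k}$ is nonzero on all $k$ coordinates of $J$, and its support is exactly $J$. Hence $w_{S,k}=w_{S\mid J}$, and Lemma~\ref{lem:extension} shows that $\Delta_{S,k}=\Gamma_J$ on $\mathcal A$. Also, for every sample, optimality of $w_{S,k}$ gives
\begin{equation}\label{eq:excess}
F(w_{S,k})-F(\bar w)\le\Delta_{S,k}+F_S(\bar w)-F(\bar w).
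\end{equation}

\emph{Part (a).} Both $\Delta_{S,k}$ and $\Gamma_J$ lie in $[-M,M]$. By Lemma~\ref{lem:swap},
\begin{equation}\label{eq:parta}
|\E\Delta_{S,k}|\le\gamma+2M\,\Prob(\mathcal A^c),
\end{equation}
which is at most $\gamma+M(\delta+2\delta_n')$. Taking expectations in~\eqref{eq:excess} gives the other inequality.

\emph{Part (b).} By Lemma~\ref{lem:swap} and~\eqref{eq:hoeffding}, each of
\[
\Gamma_J\le\big(6G\sqrt{M/\mu}+\sqrt2M\big)\sqrt{t/n},\qquad F_S(\bar w)-F(\bar w)\le M\sqrt{t/(2n)}
\]
fails with probability at most $\delta/4$. Intersect these events with $\mathcal A$ and use~\eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:union}]
Use the last display for all $J$ of size $k$, with $t=\log\binom pk+\log(4/\delta)$. The total failure probability is at most $\delta/2$. On $\Ev$, each $\Gamma_J$ is the gap of $w_{S\mid J}$, and $w_{S,k}$ is one of these estimators. Inequality~\eqref{eq:excess} bounds its excess risk.
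\end{proof}

\subsection{Proof of the claims in Remark~\ref{rem:k1}}\label{app:k1}

Let $k=1$ and assume~\eqref{eq:YLsignal}. If $p\ge8/\delta$, then~\eqref{eq:signal} holds and Theorem~\ref{thm:black} applies. Otherwise $\log(4p/\delta)\le3\log(4/\delta)$, and Corollary~\ref{cor:union} gives~\eqref{eq:YLb}. For the expectation, define $\mathcal A$ with $t=\frac12\log(2p/\delta)$. The support is recovered on $\mathcal A$ as before, so~\eqref{eq:parta} holds with $\Prob(\mathcal A^c)\le\sqrt{2\delta/p}+\delta_n'$.

For the counterexample, let $p=2$, $\delta=10^{-3}$ and $s=6/\sqrt n$. Let $\W$ be the segment joining $\tilde w=(s,0)$ to $(0,s^2)$; its only $1$-sparse points are the endpoints. Take $\ell(w;\xi)=\frac12\|w-\tilde w\|^2+\xi w_1+1$, with $\xi$ a uniform sign. Then $\mu=1$, $\delta_n'=0$ and $\nabla F(\tilde w)=0$, and we can take $G\to1$ as $n\to\infty$. Since $\log4000<9$, condition~\eqref{eq:YLsignal} holds for large $n$. Yet $\ell_0$-ERM selects the wrong endpoint whenever $n^{-1/2}\sum_i\xi_i>3(1+s^2)$. By the central limit theorem, the probability of this event tends to $\Prob(N(0,1)>3)>0.0013>\delta$.

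\section{Proofs of Auxiliary Lemmas}\label{app:auxproofs}

\subsection{Proof of Lemma~\ref{lem:swap}}

\begin{proof}
Let $S'$ be $S$ with $\xi_1$ replaced by an independent copy $\xi'$, and put $\Gamma'=\Gamma(S')$. Stability and boundedness give $|\Gamma-\Gamma'|\le c:=2\gamma+M/n$. Let $\phi(\lambda)=\E e^{\lambda\Gamma}$. By symmetry, and then by exchanging $\xi_1$ with $\xi'$ in the second term,
\begin{align*}
\phi'(\lambda)&=\E\big[f(S,\xi')e^{\lambda\Gamma}-f(S,\xi_1)e^{\lambda\Gamma}\big]
=\E\big[f(S,\xi')e^{\lambda\Gamma}-f(S',\xi')e^{\lambda\Gamma'}\big]\\
&=\E\big[\big(f(S,\xi')-f(S',\xi')\big)e^{\lambda\Gamma}\big]+\E\big[f(S',\xi')\big(e^{\lambda\Gamma}-e^{\lambda\Gamma'}\big)\big].
\end{align*}
At $\lambda=0$ this gives $|\E\Gamma|\le\gamma$. For $\lambda\ge0$, the inequality $1-e^{-x}\le x$ gives $e^{\lambda\Gamma}-e^{\lambda\Gamma'}\le\lambda ce^{\lambda\Gamma}$. As $0\le f\le M$, we get $\phi'(\lambda)\le(\gamma+\lambda Mc)\phi(\lambda)$, and hence $\phi(\lambda)\le e^{\gamma\lambda+Mc\lambda^2/2}$. By Chernoff's bound, with probability at least $1-e^{-t}$,
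\[
\Gamma\le\gamma+\sqrt{2Mct}\le\gamma+2\sqrt{\gamma Mt}+M\sqrt{2t/n}.
\]
If $\gamma\le M$, then $\gamma\le\sqrt{\gamma Mt}$ and the claim follows. If $\gamma>M$, it follows from $\Gamma\le M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vector}}

\begin{proof}
Rescale so that $G=1$. Fix a vector $x$ and write $x-m=ru$, with $r\ge0$ and $\|u\|=1$. Let $\varepsilon$ be a random sign with $\E[\varepsilon\mid X_1]=\langle u,X_1\rangle$. Then
\[
\|x+X_1-m\|^2\le\E[(r+\varepsilon)^2\mid X_1],\qquad r+\E\varepsilon=\langle u,x\rangle.
\]
The function $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex on $[0,\infty)$, as its power series shows. Jensen's inequality and Hoeffding's lemma, applied with $\pm\lambda$, give
\[
\E\cosh(\lambda\|x+X_1-m\|)\le\E\cosh(\lambda(r+\varepsilon))\le e^{\lambda^2/2}\cosh(\lambda\langle u,x\rangle)\le e^{\lambda^2/2}\cosh(\lambda\|x\|).
\]
Iterating, $\E\cosh(\lambda\|\sum_i(X_i-m)\|)\le e^{n\lambda^2/2}$. Now use $e^y\le2\cosh y$ and Markov's inequality with $\lambda=\sqrt{2t/n}$.
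\end{proof}

\end{document}
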